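# Profit-to-Go Functions in Pricing and Inventory Control with Fixed Ordering Cost: k-Concavity in a Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which functions occur as profit-to-go functions in the finite horizon pricing and inventory model of Chen and Simchi-Levi with fixed ordering cost $k$. A function on a compact interval or a finite set is said to occur if, up to constants, it is a uniform limit of profit-to-go functions; the horizon and the time-dependent data are free. For additive demand, the continuous functions that occur on an interval are exactly the $k$-concave ones. For multiplicative plus additive demand, we show that profit-to-go functions are $k$-concave with respect to a *random linear order* of the inventory levels. This is strictly stronger than the known symmetric $k$-concavity. If the stock may be sold in any number of separately priced markets, the new property is also sufficient for a continuous function to occur, and no condition on a bounded number of points can replace it. With a single price, it is sufficient on sets of four points, and every continuous symmetric $(k/9)$-concave function on an interval occurs. No constant above $k/2$ can replace $k/9$. Finally, under a markdown constraint every continuous function occurs, so the symmetric $k$-concavity asserted for that model fails.

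## 1 Introduction

Structural results for inventory models with a fixed ordering cost usually rest on a weakened form of concavity. One finds a property that survives the dynamic programming recursion and reads the optimal policy from it. Scarf [11] introduced $k$-convexity for this purpose. Such an argument leaves open whether the property is the right one, or whether the recursion preserves something stronger.

We study this question for the model of Chen and Simchi-Levi [2], in which the firm sets a price as well as an order quantity. They prove that the profit-to-go functions are $k$-concave when demand is additive. For general demand they show that this can fail, and they prove symmetric $k$-concavity instead. Does their theorem have a converse? If it does not, what are the profit-to-go functions of their model?

Later work has mostly widened these concepts to cover other models. Ye and Duenyas [14] and Semple [12] treat two-sided fixed adjustment costs. Federgruen, Liu and Lu [3] add capacity limits, and Hu, Lu and Song [6] allow nonlinear variable costs. Huh and Janakiraman [7] give conditions for $(s,S)$ optimality that do not go through $k$-concavity. Perera and Sethi [10] survey the area. To our knowledge, symmetric $k$-concavity has remained the strongest concavity property known for the model of [2] with general demand and time-dependent data, and no converse has been studied. The closest questions come from growth theory, where Boldrin and Montrucchio [1] and Mitra and Sorger [9] ask which policies and value functions can arise from concave dynamic programs.

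We find that Scarf's inequality survives multiplicative noise, provided that "left" and "right" refer to a random order of the inventory levels. Informally, one level precedes another if, on a common demand path, it leads to an earlier replenishment. Symmetric $k$-concavity is what remains when this order is forgotten. The gain is concrete: the value of an extra batch of stock can rise with the inventory level by at most $k$, whereas symmetric $k$-concavity gives only $2k$.

Our main result is that nothing more is true once the stock can be sold at several prices: the new property then characterizes the limits of profit-to-go functions. For a single price and general demand we do not determine the exact class. There we prove the characterization on four points, and a converse to the theorem of [2] up to a constant factor in $k$.

Section 2 describes the model and the tools used to build instances. Section 3 treats additive demand. Section 4 introduces the new concept and proves the characterization. Section 5 deals with a single price. Section 6 shows that the extension to markdown pricing stated in [2] is incorrect, and lists open questions.

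## 2 The Model

A firm sells from one stock in $m\ge1$ markets over $T$ periods, and shortages are backlogged. An order of size $q\geq 0$ in period $t$ costs $k\delta(q)+c_tq$, where $\delta(q)=1$ for $q>0$ and $\delta(0)=0$. We fix $k>0$ throughout. The model of [2] is the case $m=1$, and the assumptions below are taken from it.

**Assumption 1** *Demand in market $j$ is $\alpha_t^jD_t^j(p_t^j)+\beta_t^j$, where the price $p^j_t$ lies in a compact interval, $E\alpha_t^j=1$ and $E\beta_t^j=0$. The noise is independent across time, but may be dependent across markets.*

**Assumption 2** *Each $D_t^j$ has a continuous, strictly decreasing inverse, and the expected revenue of each market is concave in its expected demand.*

**Assumption 3** *The holding and shortage cost $h_t$ is convex. For given prices, its expectation $G_t(y)$ at inventory level $y$ after ordering is nonnegative and $O(|y|^\rho)$, and demand has a finite $\rho$-th moment. Moreover, $G_t(y)$ and $(c_t-c_{t+1})y+G_t(y)$ tend to $\infty$ as $y\to\infty$, and $c_ty+G_t(y)\to\infty$ as $y\to-\infty$.*

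Let $d$ be the vector of expected demands, $R_t(d)$ the total expected revenue, and $\beta_t=\sum_j\beta_t^j$. We work with costs, so $V_t$ denotes the negative of the profit-to-go function $v_t$. With $V_{T+1}=0$,

$$W_t(y)=\inf_d\big\{-R_t(d)+E\,(h_t+V_{t+1})(y-\alpha_t\cdot d-\beta_t)\big\},\tag{1}$$

$$V_t(x)=\inf_{y\ge x}\big\{k\delta(y-x)+c_t(y-x)+W_t(y)\big\}.\tag{2}$$

As in [2], the values and expectations here are finite. Our necessary conditions make no other use of the growth conditions.

Write $x_\lambda=(1-\lambda)x_0+\lambda x_1$.

**Definition 2.1** ([11], [2]) *A function $f$ is $k$-convex if, for all $x_0\le x_1$ and $\lambda\in[0,1]$,*
$$f(x_\lambda)\le(1-\lambda)f(x_0)+\lambda f(x_1)+\lambda k.$$
*It is sym-$k$-convex if this holds with $\max\{\lambda,1-\lambda\}k$ in place of $\lambda k$.*

**Definition 2.2** *Let $X$ be a finite set of reals or a compact interval. A function $f$ on $X$ is attainable in a class of instances if, for each $\epsilon>0$, some instance in the class and some constant $C$ satisfy $|V_1+C-f|\le\epsilon$ on $X$.*

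When no class is named, all horizons and all numbers of prices are allowed.

We build instances from three operations on functions $F$ on $\mathbb R$:

- **(H)** Add a piecewise linear convex function whose last slope is nonnegative.
- **(O)** Pass to $\inf_{y\ge x}\{k\delta(y-x)+F(y)\}$.
- **(P)** Pass to $\min_{u\in U}\{r\cdot u+E\,F(x-\alpha\cdot u-b)\}$. Here $U\subset\mathbb R^m$ is a compact box, $r\in\mathbb R^m$, the random pair $(\alpha,b)$ takes finitely many values, and $\alpha$ has positive components.

Let $\mathcal G_m$ be the class generated by these operations from the piecewise linear convex functions with positive last slope. For $\mathcal G_0$ we omit (P). Every member of $\mathcal G_m$ is Lipschitz, and is affine with positive slope on a right half-line. The class is invariant under increasing affine changes of variable. For a compact interval $J$, let $\mathcal C_m(J)$ be the uniform closure of $\mathcal G_m$ on $J$.

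**Lemma 1** *For $m\geq1$, every function in $\mathcal C_m(J)$ is attainable with $m$ prices. The instances can be taken to have finitely supported noise, nonnegative unit costs, and positive multipliers, demands and prices. Functions in $\mathcal C_0(J)$ are attainable with one market, exogenous prices and deterministic demand.*

**Lemma 2** *(a) $\mathcal C_m(J)$ is closed under adding continuous convex functions, and under the operator*
$$M_JF(x)=\min_{y\in J,\ y\ge x}\{k\delta(y-x)+F(y)\}.$$

*(b) Let $m\ge1$, and let $\Pi\subset\mathbb R\times\mathbb R^m$ be a polytope whose projection on the first coordinate is $J$. Let $\ell_0,\dots,\ell_r$ be affine functions, let $F_i\in\mathcal C_m(\ell_i(\Pi))$, and let $(q_1,\dots,q_r)$ be a probability vector. Then $\mathcal C_m(J)$ contains*
$$y\mapsto\min_{u:\,(y,u)\in\Pi}\Big\{\ell_0(y,u)+\sum_{i=1}^rq_iF_i(\ell_i(y,u))\Big\}.$$

Part (b) lets different demand outcomes lead to different continuation problems, although inventory is the only state variable. Both lemmas are proved in Appendix A.

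## 3 Additive Demand Functions

We first show that Scarf's concept is exact for additive demand. The following lemma will also supply the building blocks for Section 4.

**Lemma 3** *Let $f$ be continuous and piecewise linear on $J$. Suppose that each linear piece, extended to the right within $J$, stays at or below $f+k$. Then $f\in\mathcal C_0(J)$.*

**Proof.** For fixed $y$, the hypothesis says that $(f(y)+k-f(x))/(y-x)$ has a nonnegative derivative in $x<y$, away from the nodes. So this ratio is nondecreasing, which means that $f$ is $k$-convex.

Let $x_0<\dots<x_n$ be the nodes, and let $s_j$ be the slope on $[x_{j-1},x_j]$. Let $f_j$ equal $f$ on $[x_{j-1},x_n]$ and have slope $s_j$ on $[x_0,x_j]$. Then $f_n$ is affine and $f_1=f$. We show that $f_{j+1}\in\mathcal C_0(J)$ implies $f_j\in\mathcal C_0(J)$.

Put
$$\gamma=\min_{x_j<y\le x_n}\frac{f(y)+k-f(x_j)}{y-x_j}.$$
By hypothesis, $\gamma\ge s_j$ and $\gamma\geq s_{j+1}$. After subtracting an affine function we may assume that $\gamma=0$ and $f(x_j)=0$. Then $\min_{y\ge x_j}f(y)=-k$, and $f_{j+1}\ge0$ to the left of $x_j$. Hence $M_Jf_{j+1}=0$ on $[x_0,x_j]$.

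For $x_j<x<y$, $k$-convexity gives $f(x)\le\lambda(f(y)+k)\le f(y)+k$ for some $\lambda\in(0,1)$. Hence $M_Jf_{j+1}=f$ on $[x_j,x_n]$. It follows that $f_j=M_Jf_{j+1}+|s_j|(x_j-x)^+$, and Lemma 2(a) applies. ∎

**Theorem 3.1** *A continuous function on a compact interval is attainable with a single price and additive demand if and only if it is $k$-convex.*

**Proof.** For additive demand, $V_1$ is $k$-convex [2, Theorem 3.1 and Remark 1], and this passes to limits.

Conversely, consider a piecewise linear interpolant of a continuous $k$-convex function. By $k$-convexity, the hypothesis of Lemma 3 holds at the nodes, and by linearity it holds between them. Refine the interpolation and apply Lemma 1. ∎

## 4 General Demand Functions

Multiplicative noise can reverse the order of two inventory levels. The next definition keeps track of such reversals.

**Definition 4.1** *A function $f$ on $X\subset\mathbb R$ is ord-$k$-convex if every finite $Y\subset X$ has a random linear order $\prec$ such that*
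$$f(x_\lambda)\le(1-\lambda)f(x_0)+\lambda f(x_1)+k\big[\lambda\Pr(x_0\prec x_1)+(1-\lambda)\Pr(x_1\prec x_0)\big]\tag{3}$$
*whenever $x_0\neq x_1$, $\lambda\in(0,1)$ and $x_0,x_1,x_\lambda\in Y$. A function $f$ is ord-$k$-concave if $-f$ is ord-$k$-convex.*

The usual order of the reals gives $k$-convexity. The bracket in (3) is at most $\max\{\lambda,1-\lambda\}$, so ord-$k$-convex functions are sym-$k$-convex. The vectors of probabilities that can appear in (3) form the linear ordering polytope [4]. Since it is compact, ord-$k$-convexity passes to pointwise limits. It is also preserved by adding a convex function.

**Lemma 4** *Let $F$ be ord-$k$-convex on $\mathbb R$. The following functions are ord-$k$-convex, provided that the values and expectations involved are finite.*

*(a) $W(y)=\inf_d\{-R(d)+E\,F(y-\alpha\cdot d-\beta)\}$, where $R$ is concave and $d$ ranges over a convex set.*

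*(b) $H(x)=\inf_{y\ge x}\{k\delta(y-x)+F(y)\}$.*

**Proof.** (a) Fix $Y=\{y_1,\dots,y_n\}$. Consider the finitely many triples $(i,j,\lambda)$ with $i\ne j$, $\lambda\in(0,1)$ and $(1-\lambda)y_i+\lambda y_j\in Y$. Let $K$ be the set of vectors, indexed by these triples, that are bounded componentwise by $k[\lambda\Pr(i\prec j)+(1-\lambda)\Pr(j\prec i)]$ for some random order of $\{1,\dots,n\}$. This set is closed and convex.

Take $\epsilon$-optimal decisions $d_i$ at $y_i$, and put $z_i=y_i-\alpha\cdot d_i-\beta$. For each outcome of the noise, the vector
$$\Delta_{ij\lambda}=F((1-\lambda)z_i+\lambda z_j)-(1-\lambda)F(z_i)-\lambda F(z_j)$$
lies in $K$. To see this, apply Definition 4.1 to the points that appear, and order the indices as the $z_i$ are ordered. Ties may be broken by index, since $z_i=z_j$ gives $\Delta_{ij\lambda}=0$.

Therefore $E\Delta\in K$. As in [2], use the decision $(1-\lambda)d_i+\lambda d_j$ at the intermediate point. This gives
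$$W((1-\lambda)y_i+\lambda y_j)-(1-\lambda)W(y_i)-\lambda W(y_j)\le E\Delta_{ij\lambda}+\epsilon .$$
Now let $\epsilon\to0$.

(b) Let $A=\{x:H(x)<F(x)\}$, and assume that $A$ is nonempty. For $x\in A$ there is $y>x$ with $F(x)>k+F(y)$. For every $z\le x$, sym-$k$-convexity gives $F(x)\le k+\max\{F(z),F(y)\}$, so $F(z)>F(y)$. Thus $\inf_{y>x}F(y)=\inf_{\mathbb R}F$. We normalize this finite number to $0$. Then $H\ge0$ everywhere, $H=k$ on $A$, and $H\le k$ to the left of any point of $A$.

Given $Y$, take a random order that works for $F$ and *move the points of $Y\cap A$ to the front*. We verify (3) for $H$.

*Case 1: $x_0,x_1\notin A$.* Their relative order is unchanged. Also $H\le F$, with equality at $x_0$ and $x_1$.

*Case 2: $x_0,x_1\in A$.* Then $H(x_\lambda)\le k=H(x_0)=H(x_1)$.

*Case 3: $x_0\in A$ and $x_1\notin A$.* By the symmetry of (3), this is the last case. Here $x_0\prec x_1$ surely, and (3) reads $H(x_\lambda)\le k+\lambda F(x_1)$. Choose $S>x_0$ with $F(S)<\epsilon$. If $x_\lambda\le S$, then $H(x_\lambda)\le k+\epsilon$. Otherwise $x_0<S<x_\lambda<x_1$, so $x_\lambda=(1-\mu)S+\mu x_1$ with $\mu<\lambda$. As in [2], sym-$k$-convexity then gives
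$$H(x_\lambda)\le F(x_\lambda)\le\epsilon+\mu F(x_1)+k .$$
Since $F(x_1)\ge0$, letting $\epsilon\to0$ completes the proof. ∎

For the converse we must reproduce a prescribed random order by a demand process. Let $Z=\{x_1<\dots<x_n\}$ carry a random order. For a probability vector $\mu$ on $Z$, let $i(\mu)$ be the earliest index with positive weight, and put
$$\Gamma(\mu)=k\,E\big[1-\mu_{i(\mu)}\big].$$
For vectors with two positive entries, this is the last term of (3).

The function $\Gamma$ is concave. Indeed, if $\mu$ is a mixture, then in each component the index $i(\mu)$ either is earliest or has weight zero. It is also lower semicontinuous. Indeed, if $\mu^\nu\to\mu$, then for large $\nu$ the index $i(\mu^\nu)$ either equals $i(\mu)$ or has $\mu$-weight zero.

**Lemma 5** *Let $m\ge1$, $2\le n\le m+2$ and $a_1,\dots,a_n\in\mathbb R$. There are $F_\nu\in\mathcal C_m([x_1,x_n])$ such that $F_\nu(x_j)\le a_j$ for all $j$ and, whenever $y_\nu\to y$,*
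$$\liminf_\nu F_\nu(y_\nu)\ge\min\Big\{\sum_j\mu_ja_j+\Gamma(\mu):\ \sum_j\mu_jx_j=y\Big\}.\tag{4}$$

**Proof.** Choose affinely independent points $(x_j,u_j)\in\mathbb R\times\mathbb R^m$, and let $\Pi$ be their convex hull. The barycentric coordinates $\mu_j$ are affine functions on $\Pi$.

For $0<\epsilon<1/2$, define a sawtooth $\phi_\epsilon\ge0$ on $[-\epsilon,-\epsilon^{n+1}]$ as follows. For $i=1,\dots,n$, it equals $k(1+z/\epsilon^i)$ on $[-\epsilon^i,-2\epsilon^{i+1}]$, and then falls linearly to $0$ at $-\epsilon^{i+1}$. Each piece, extended to the right, stays at or below $k$. So Lemma 3 applies to $\phi_\epsilon$.

Let $\sigma(j)$ be the random rank of $x_j$, and put
$$\Phi_\epsilon(\mu)=E\,\phi_\epsilon\Big(-\sum_j\mu_j\epsilon^{\sigma(j)}\Big).$$
This function vanishes at the vertices of $\Pi$.

Let $\epsilon\le1/(2n)$. Call $\epsilon$ *good* for $\mu$ if no $\mu_j$ lies in $(\epsilon^n,2\epsilon)$. In that case let $\mu'$ be $\mu$ conditioned on the nonempty set $\{j:\mu_j\ge2\epsilon\}$. Then $\|\mu-\mu'\|_1\le2n\epsilon$. Fix an outcome $\sigma$, let $i=i(\mu')$, and put
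$$w=\sum_j\mu_j\epsilon^{\sigma(j)-\sigma(i)}.$$
An index earlier than $i$ has weight at most $\epsilon^n$, and a later index carries a factor of at most $\epsilon$. Hence $2\epsilon\le\mu_i\le w\le\mu_i+n\epsilon$.

If $w\le1$, the sawtooth takes the value $k(1-w)$. If $w>1$, its value is nonnegative and so exceeds $k(1-w)$. Since $\mu_i\le\mu'_i$, we conclude that
$$\Phi_\epsilon(\mu)\ge\Gamma(\mu')-kn\epsilon\qquad\text{if $\epsilon$ is good for $\mu$.}\tag{5}$$

No scale is good for all $\mu$, so we average over scales. For $\nu\ge2n$, put $\epsilon_1=1/\nu$ and $\epsilon_{s+1}=\epsilon_s^n/2$. The intervals $(\epsilon_s^n,2\epsilon_s)$ are disjoint, so at most $n$ scales are bad for any given $\mu$. By Lemma 2(b),
$$F_\nu(y)=\min\Big\{\sum_j\mu_ja_j+\frac1\nu\sum_{s=1}^\nu\Phi_{\epsilon_s}(\mu):\ \sum_j\mu_jx_j=y\Big\}$$
belongs to $\mathcal C_m([x_1,x_n])$. Clearly $F_\nu(x_j)\le a_j$.

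Let $\mu$ be a minimizer at $y_\nu$. Apply (5) at the good scale with the smallest value of $\Phi_{\epsilon_s}(\mu)$. This gives
$$F_\nu(y_\nu)\ge\sum_j\mu_ja_j+\Big(1-\frac n\nu\Big)\Big(\Gamma(\mu')-\frac{kn}\nu\Big).$$
Along any subsequence on which $\mu$ converges, $\mu'$ has the same limit. Lower semicontinuity of $\Gamma$ now gives (4). ∎

The next lemma turns one-sided bounds of this kind into uniform approximation.

**Lemma 6** *Let $m\ge1$, and let $f$ be continuous on $J$ with modulus of continuity $\omega$. Suppose every point of $J$ is within $\theta$ of a set $Z\subset J$. Let $F_\nu\in\mathcal C_m(J)$ satisfy $F_\nu\le f$ on $Z$, and $\liminf F_\nu(y_\nu)\ge f(y)$ whenever $y_\nu\to y$. Then the uniform distance from $f$ to $\mathcal C_m(J)$ is at most $\omega(\theta)$.*

**Proof.** Fix $\epsilon>0$. By compactness, $F_\nu\ge f-\epsilon$ on $J$ for large $\nu$. The function $x\mapsto\min\{F_\nu(z):z\in J,\ |z-x|\le\theta\}$ is then within $\omega(\theta)+\epsilon$ of $f$. It lies in $\mathcal C_m(J)$ by Lemma 2(b). ∎

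We can now prove the main result.

**Theorem 4.1** *(a) For every number of prices and every $t$, the functions $W_t$ and $V_t$ are ord-$k$-convex.*

*(b) A continuous function on a compact interval or a finite set is attainable, with the number of prices unrestricted, if and only if it is ord-$k$-convex.*

*(c) A function on at most $m+3$ points is attainable with $m\ge1$ prices if and only if it is ord-$k$-convex.*

**Proof.** Part (a) follows from (1), (2) and Lemma 4 by backward induction. It gives necessity in (b) and (c).

For sufficiency, let $f$ be ord-$k$-convex on $X$, and let $Z\subset X$ be finite and contain the endpoints of $X$. There is a random order of $Z$ for which (3) holds for all $x_0,x_1\in Z$ and all $x_\lambda\in X$. Indeed, any finitely many of these closed conditions can be met, and the set of distributions on orders of $Z$ is compact.

Apply Lemma 5 with $a_j=f(x_j)$. Since $\Gamma$ is concave, the minimum in (4) is attained at a vertex of the feasible polytope. Such a vertex has at most two positive entries. By (3), the minimum is therefore at least $f(y)$ for every $y\in X$.

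If $X$ is an interval, take finer and finer sets $Z$ and apply Lemmas 6 and 1. If $X$ is finite, take $Z=X$. This proves (b), and also (c) when $|X|\le m+2$.

It remains to treat $X=\{x_1<\dots<x_n\}$ with $n=m+3$. For each $1<i<n$, take $Z=X\setminus\{x_i\}$. We obtain $F^i\in\mathcal C_m([x_1,x_n])$ with $F^i\ge f-\epsilon$ on $X$ and $F^i\le f$ on $X\setminus\{x_i\}$. Put $e_i=F^i(x_i)-f(x_i)$. If some $e_i\le0$, then $F^i$ is within $\epsilon$ of $f$ on $X$.

Otherwise let $g(x)=(x-x_1)(x_n-x)$, and choose $c>0$ so that the numbers $q_i=cg(x_i)/e_i$ sum to one. Then $\sum_iq_iF^i-cg$ is within $\epsilon$ of $f$ on $X$. It lies in $\mathcal C_m([x_1,x_n])$ by Lemma 2. ∎

**Corollary 1** *For all $t$, $x\le x'$ and $u\ge0$,*
$$v_t(x'+u)-v_t(x')\le v_t(x+u)-v_t(x)+k.\tag{6}$$

**Proof.** Apply (3) to $V_t$ at the points $x+u$ and $x'$, with endpoints $x$ and $x'+u$. The two values of $\lambda$ sum to one, and hence so do the two brackets. ∎

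Inequality (6) is an approximate form of Wright's concavity [13]. It shows how much symmetric $k$-convexity gives away.

**Proposition 1** *With the number of prices unrestricted, all continuous sym-$\kappa$-convex functions on $[0,1]$ are attainable if and only if $\kappa\le k/2$.*

**Proof.** For a uniformly random order, the last term of (3) is $k/2$. With Theorem 4.1(b), this settles the case $\kappa\le k/2$.

Now let $\kappa>k/2$. Put $f_0(x)=\kappa\max\{x,1-x\}$ on $(0,1)$ and $f_0(0)=f_0(1)=0$. This is a convex function lowered by $\kappa$ at the two endpoints. So the sym-$\kappa$-convexity inequality holds when at most one of $x_0,x_1$ is an endpoint, and it is an equality when both are. For $L>1$, put
$$f(x)=\min_{z\in[0,1]}\{f_0(z)+\kappa L|x-z|\}=\kappa\min\big\{Lx,\ L(1-x),\ \max\{x,1-x\}\big\}.$$
Taking convex combinations of minimizers shows that $f$ is sym-$\kappa$-convex. At $x=1/(L+1)$,
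$$f(x)+f(1-x)-f(0)-f(1)=\frac{2\kappa L}{L+1}.$$
This exceeds $k$ for large $L$, so $-f$ violates (6). ∎

Taking $\kappa=k$ shows that Theorem 4.1(a) is strictly stronger than symmetric $k$-convexity. One might hope to replace the random order by a few more inequalities like (6). This cannot be done.

**Proposition 2** *For every $N$, there is a function on a finite set that is not attainable, although its restriction to any $N$ points is attainable with sufficiently many prices.*

The proof is in Appendix B.

## 5 Special Case: A Single Price

For $m=1$, Theorem 4.1 shows that ord-$k$-convexity is necessary, and that it captures every restriction on four values of $V_t$. The construction in Lemma 5 needs one more price for each further point. We now show that one price can handle any number of points, at the cost of a constant factor.

**Theorem 5.1** *Let $f=g+\psi$ on a compact interval, where $g$ and $\psi$ are continuous, $g$ is convex and $0\le\psi\le k/9$. Then $f$ is attainable with a single price. In particular, so is every continuous sym-$(k/9)$-convex function on the interval.*

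By Proposition 1, no constant above $k/2$ is possible. The proof uses a general position statement, proved in Appendix C.

**Lemma 7** *Fix distinct $x_1,\dots,x_n$, and put $Q_j=(x_j,u_j)$. For almost every $u\in\mathbb R^n$, the segments $Q_iQ_j$ have distinct slopes, and the following holds. Among the lines that pass through some $Q_j$ with one of these slopes, no three meet at a point whose first coordinate is outside $\{x_1,\dots,x_n\}$.*

**Proof of Theorem 5.1.** Say that a finite set $Z$ carries a *comb of height $a$* if there are $F_\nu\in\mathcal C_1(\operatorname{conv}Z)$ with $F_\nu\le0$ on $Z$ and
$$\liminf_\nu F_\nu(y_\nu)\ge a\,\mathbf 1\{y\notin Z\}\qquad\text{whenever }y_\nu\to y .$$
For a uniformly random order, $\Gamma(\mu)=k(1-1/|\operatorname{supp}\mu|)$. So Lemma 5 shows that sets of at most three points carry combs of height $a_3=k/2$.

Combs on the line give combs in the plane. Take points $Q_j=(x_j,u_j)$ with convex hull $\Pi$, and distinct slopes $s_1,\dots,s_r$. Suppose each set $\{u_j-s_ix_j\}_j$ carries a comb $F^i_\nu$ of height $a$. On $\Pi$, put
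$$\Phi_\nu(y,u)=\frac1r\sum_{i=1}^rF^i_\nu(u-s_iy).$$
Then $\Phi_\nu(Q_j)\le0$. Along any sequence of points of $\Pi$ converging to $Q$,
$$\liminf_\nu\Phi_\nu\ge a\Big(1-\frac{\tau(Q)}r\Big),\tag{7}$$
where $\tau(Q)$ counts the slopes $s_i$ whose line through $Q$ contains some $Q_j$.

Suppose that all sets of at most $N$ points carry combs of height $a_N$, and let $Z$ have $N+1$ points. Lift $Z$ to the plane as in Lemma 7, and use the $r_N=N(N+1)/2$ slopes of the connecting segments. Each projection merges two points, so it has at most $N$ points. Moreover $\tau(y,u)\le2$ for $y\notin Z$. Minimizing $\Phi_\nu$ over $u$, as Lemma 2(b) allows, gives a comb on $Z$ of height
$$a_{N+1}=a_N(1-2/r_N).$$

To bound these heights, write $1-2/r=(1-1/r)^2\,(1-(r-1)^{-2})$. We have
$$\prod_{N\ge3}\Big(1-\frac1{r_N}\Big)=\prod_{N\ge3}\frac{(N-1)(N+2)}{N(N+1)}=\frac12$$
and
$$\sum_{N\ge3}\frac1{(r_N-1)^2}\le\frac1{25}+\frac{10}{81}\sum_{N\ge4}\frac1{r_N}=\frac1{25}+\frac5{81}<\frac19 .$$
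Hence every finite set carries a comb of height $a=\lim a_N>\frac k2\cdot\frac14\cdot\frac89=\frac k9$.

Now let $Z=\{x_1,\dots,x_n\}$ be a fine grid containing the endpoints of the interval, and take $Q_j=(x_j,\psi(x_j))$. Use any $r$ distinct slopes, with $r$ so large that $a(1-n/r)\ge k/9$. If $Q$ is not one of the $Q_j$, then $\tau(Q)\le n$. Put
$$F_\nu(y)=\min_{u:\,(y,u)\in\Pi}\{u+\Phi_\nu(y,u)\}.$$
Then $F_\nu\le\psi$ on $Z$.

Let $y_\nu\to y$, and consider a subsequence on which the minimizers converge to $Q$. If $Q=Q_j$, the lower limit of $F_\nu(y_\nu)$ is at least $\psi(x_j)=\psi(y)$. Otherwise it is at least $k/9\ge\psi(y)$, by (7) and because $u\ge0$ on $\Pi$. Lemmas 6, 2 and 1 now show that $g+\psi$ is attainable with one price.

Finally, let $f$ be continuous and sym-$(k/9)$-convex, and let $g$ be its greatest convex minorant. Then $g$ is continuous, and each value of $g$ lies on a chord of $f$. Thus $0\le f-g\le k/9$. (This is the one-dimensional case of the theorem of Hyers and Ulam [8].) ∎

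## 6 Extensions and Concluding Remarks

We have identified the limits of profit-to-go functions for additive demand, and for general demand with any number of prices. We close with two variations.

- **Holding costs minimized at zero.** Assumption 3 does not say where $h_t$ is smallest. If one requires $h_t\ge h_t(0)=0$, the results of Sections 3–5 remain true with the constant in Definition 2.2 replaced by an affine function. See Remark 1 in Appendix A.

- **Markdown model.** Section 6 of [2] asserts that symmetric $k$-concavity, and with it a single order-up-to level, persist under the constraint $p_t\le p_{t-1}$. However, an order resets the inventory but not the price, so the effects of many fixed costs can accumulate. In fact no restriction survives. Here $V_1$ denotes the optimal cost when the first price is subject only to its own bounds.

**Theorem 6.1** *Consider the markdown model with a single price, additive demand, and the same demand curve in all periods. Every continuous function on a compact interval is attainable in this model. For every $n$, there is an instance in which any optimal policy uses at least $n$ different order-up-to levels in period 1, as the initial inventory varies.*

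The proof is in Appendix D.

Two limitations remain. First, we do not know whether every continuous ord-$k$-convex function is attainable with one price, or with any fixed number of prices. Nor do we know the best constant in Theorem 5.1. Second, our instances use long horizons and strongly time-dependent data. Stationary instances may satisfy further restrictions.

## 7 Appendix A

**Proof of Lemma 1.** It suffices to treat $F\in\mathcal G_m$. Assign one period to each operation that generates $F$, in reverse order, counting the initial convex function as an operation (H).

- For (H), use the added function as the holding cost, with no demand.
- For (P), use demand $\alpha\cdot u+b$ and cost $r\cdot u$, with no holding cost.
- For (O), use no demand, no holding cost and $c_t=0$.

In the first two cases, take $c_t$ above the Lipschitz constant of $W_t$, so that no order is placed. Then $V_1=F$.

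Each $W_t$ increases on a right half-line, so optimal trajectories starting in $J$ stay in some interval $[-B,B]$. Add $((|x|-B)^+)^2$ and a constant to each $h_t$, making it nonnegative. This changes $V_1$ on $J$ only by a constant, and Assumption 3 now holds with $\rho=2$.

It remains to put demand in the required form. A period without demand has $U=\{0\}$, $\alpha^j=1$ and $b=0$. Rescale $u$ so that $E\alpha^j=1$. For a large constant $\Lambda$, put
$$d^j=u^j+\Lambda,\qquad \beta^j=(b-Eb)/m-\Lambda(\alpha^j-1).$$
Demand in market $j$ is then $\alpha^ju^j+\Lambda+(b-Eb)/m>0$. Total demand differs from $\alpha\cdot u+b$ by a constant, which we absorb by translating the current and later holding costs.

Take the inverse demand curve $C/d^j-r^j$ with $C$ large. It is positive and strictly decreasing, and the revenue $C-r^jd^j$ is concave. ∎

**Remark 1** To have each $h_t$ minimized at zero, postpone adding the quadratic terms, and take $\Lambda$ so large that optimal end-of-period inventories lie in some interval $[-B,0]$. Take $a>0$ above all slopes of the $h_t$. Replace each $h_t(x)$ by $h_t(x)-ax$, and raise the unit cost and all prices of period $t$ by $(T-t+1)a$. The cost of every policy changes by $-aTx_1$. Now add to each $h_t$ a convex penalty of quadratic growth that vanishes on $[-B,0]$ and is steep on $x>0$, and subtract $h_t(0)$.

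**Proof of Lemma 2.** (a) A continuous convex function on $J$ is a uniform limit of functions allowed in (H). For $F\in\mathcal G_m$ and large $L$, applying (O) to $F+L(x-\max J)^+$ gives $M_JF$ on $J$. Finally, $M_J$ does not increase uniform distances.

(b) We proceed in five steps.

*Step 1: constraints.* Let $F\in\mathcal G_m$. Add to (P) finitely many constraints of the form $y-\alpha'\cdot u\le c$ or $y-\alpha'\cdot u\ge c$, where $y$ is the current level and $\alpha'$ has positive components. Suppose they are feasible in $U$ for each $y\in J$. We claim that the constrained minimum lies in $\mathcal C_m(J)$.

Choose $B$ larger than all values of $|y-\alpha\cdot u-b|$ and $|y-\alpha'\cdot u-c|$ on $J\times U$. For each constraint, add an outcome of probability $\eta$, and scale down the other probabilities. The outcome is $(\alpha',c-B)$ for an upper bound and $(\alpha',c+B)$ for a lower bound. Apply (P) to $F+L(|x|-B)^+$. Up to an error $O(\eta)$ that does not depend on $L$, the objective is the original one plus $\eta L$ times the total violation of the constraints.

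By Hoffman's bound [5], the distance from a point to a nonempty polyhedron is at most a constant times its total violation, and the constant depends only on the coefficient matrix. The original objective is Lipschitz. So for large $L$ the penalty is exact for all $y\in J$. Now let $\eta\to0$.

*Step 2: changes of variable.* Let $F\in\mathcal G_m$ have Lipschitz constant at most $L$, and let $\chi(y)=\max\{a_1y,a_2y\}$ with $a_1,a_2<1$. We claim that $F\circ\chi+L\chi\in\mathcal C_m(J)$ for every $J$.

Use one coordinate $u$, ranging over a large interval, and fix the others at zero. Minimize $F(y-u)+L(y-u)$ subject to $y-u/(1-a_i)\ge0$ for $i=1,2$. The constraints say that $y-u\ge\chi(y)$, and the objective is nondecreasing in $y-u$. Step 1 and part (a) give the claim.

The case $a_1=a_2=-1$ gives reflections. Hence the classes $\mathcal C_m$ are invariant under all invertible affine changes of variable.

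*Step 3: running two instances in succession.* For $F,\Theta\in\mathcal G_m$ and small $\eta>0$, there is $G_\eta\in\mathcal G_m$ such that
$$G_\eta(x)=F(x)+\Theta(\eta x)+O(\eta)\tag{8}$$
uniformly on each right half-line.

Indeed, suppose $F$ is generated from the convex function $h$. Apply the same operations to $h+\Theta(\eta\,\cdot)\in\mathcal G_m$. We check that each operation preserves (8).

- For (H) this is immediate.
- Operation (P) moves $x$ by a bounded amount, which changes $\Theta(\eta x)$ by $O(\eta)$.
- For (O), let the current $F$ be affine with positive slope on $[B_0,\infty)$. For small $\eta$, the function $F+\Theta(\eta\,\cdot)$ also increases there. For both functions, the infimum can thus be restricted to $x\le y\le\max\{x,B_0\}$, where $\Theta(\eta y)=\Theta(\eta x)+O(\eta)$.

*Step 4: gluing.* Let $J_1,\dots,J_r$ be disjoint compact intervals, let $F_i\in\mathcal C_m(J_i)$, and let $\epsilon>0$. We claim that there is $G\in\mathcal G_m$ such that, on each $J_i$, the difference $G-F_i$ is within $\epsilon$ of an affine function.

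By induction it suffices to treat $r=2$. We may assume that $F_1,F_2\in\mathcal G_m$, $J_1\subset(-\infty,0)$ and $J_2\subset(0,\infty)$. Take $G_\eta$ from Step 3, with $F=F_1$ and $\Theta(x)=F_2(2x)$. Put $H(z)=G_\eta(z/\eta)$ and $\chi(x)=\max\{\eta x,x/2\}$, with $\eta<1/2$. Then
$$H(\chi(x))=\begin{cases}F_1(x)+F_2(0)+O(\eta),&x\in J_1,\\ F_1(x/(2\eta))+F_2(x)+O(\eta),&x\in J_2.\end{cases}$$
For small $\eta$, the term $F_1(x/(2\eta))$ is affine on $J_2$. Since $\chi$ is affine on each $J_i$, Step 2 proves the claim.

*Step 5: conclusion.* We may assume that the $F_i$ belong to $\mathcal G_m$. They are then Lipschitz on $\mathbb R$, so after a small perturbation each of $\ell_1,\dots,\ell_r$ depends on $u$. Describe $\Pi$ by $y\in J$ and finitely many affine inequalities that depend on $u$. In all, we have finitely many affine functions $ay+e\cdot u+c$ with $e\ne0$.

Choose $w$ with $e\cdot w\ne0$ for all of them. Substitute $u=Au'+syw$, where $s$ is large and $A$ is invertible with all columns close to $-w$. Each function becomes $\gamma(y-\alpha\cdot u')+c$, where $\gamma=a+s\,e\cdot w$ has the sign of $e\cdot w$. Thus $\alpha=-A^{\top}e/\gamma$ has positive components.

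Write $\ell_i=\gamma_i(y-\alpha_i\cdot u')+c_i$. Choose $b_i$ so that the ranges of $y-\alpha_i\cdot u'-b_i$ over $\Pi$ are disjoint. By Steps 2 and 4, there is $G\in\mathcal G_m$ such that
$$\sum_iq_iG(y-\alpha_i\cdot u'-b_i)-\sum_iq_iF_i(\ell_i)$$
is within $\epsilon$ of an affine function of $(y,u')$ on $\Pi$. Affine terms in $u'$ are allowed in (P), and those in $y$ are covered by part (a). Step 1 completes the proof. ∎

## 8 Appendix B

**Proof of Proposition 2.** Scale costs so that $k=1$. Let $n=N+2$ and let $\eta>0$ be small. The set consists of the points
$$w=-\tfrac12,\qquad w'=-\tfrac25,\qquad x_j=(-\tfrac13)^j\quad(1\le j\le n),$$
$$z_j=(\tfrac12-\eta)x_j+(\tfrac12+\eta)x_{j+1}\quad(1\le j<n).$$
At $\eta=0$ we have $z_j=x_j/3=-x_{j+1}$, and all the points are distinct. Put $f(w)=f(w')=1$, $f(x_j)=0$ for $j<n$, $f(x_n)=-\eta$, and
$$f(z_j)=(\tfrac12-\eta)f(x_j)+(\tfrac12+\eta)(f(x_{j+1})+1).$$

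For the triple $(x_j,z_j,x_{j+1})$, inequality (3) holds if and only if $x_j\prec x_{j+1}$ surely. For a triple $(w,w',b)$, it reads
$$0\le\lambda f(b)+(1-2\lambda)\Pr(b\prec w).\tag{9}$$
Here $\lambda=3/5$ if $b=x_1$, and $\lambda<1/3$ for every other $b$.

Any valid random order therefore satisfies $w\prec x_1\prec\dots\prec x_n$ surely. But then (9) fails for $b=x_n$. By Theorem 4.1, $f$ is not attainable.

Any $N$ points omit some $z_j$. Delete that point. With probability $1-\eta$, list first $w,w'$, then the remaining $z_i$, and then $x_1,\dots,x_n$. With probability $\eta$, use the same list with $x_{j+1},\dots,x_n$ moved to the front. Then (9) holds for all $b$, and (3) holds for the triples $(x_i,z_i,x_{i+1})$ with $i\ne j$.

By continuity, it remains to show that every other inequality (3) is strict at $\eta=0$. For endpoints $a\prec b$, its right side is $(1-\lambda)f(a)+\lambda(f(b)+1)$. This is positive, which handles the middle points $x_l$. For a middle point $z_l$, the left side is $1/2$. If $a$ is $w$, $w'$ or some $z_i$, the right side exceeds $1/2$.

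In the remaining case, $a=x_i$ and $b=x_{i'}$ with $i'>i$, and the right side is $\lambda$. Since $z_l$ lies strictly between them, $l\ge i$. Hence $z_l/x_i\le1/3$ and $x_{i'}/x_i\ge-1/3$, so
$$\lambda=\frac{1-z_l/x_i}{1-x_{i'}/x_i}\ge\frac12 .$$
Equality holds only for $l=i$ and $i'=i+1$, a triple already treated. The restriction is therefore ord-$k$-convex, and it is attainable by Theorem 4.1. ∎

## 9 Appendix C

**Proof of Lemma 7.** For a pair $e=\{i,j\}$, the slope $s_e=(u_i-u_j)/(x_i-x_j)$ is a linear form in $u$. Different pairs give different forms, so the slopes are distinct for almost every $u$.

Fix distinct pairs $e_1,e_2,e_3$ and indices $a_1,a_2,a_3$. The line through $Q_{a_i}$ with slope $s_{e_i}$ has height
$$L_i(y)=u_{a_i}+(y-x_{a_i})s_{e_i}$$
above $y$. We show that the set of $u$ for which $L_1(y)=L_2(y)=L_3(y)$ at some $y\notin\{x_1,\dots,x_n\}$ is null.

*Case 1: the three pairs do not form a triangle.* Then the forms $s_{e_i}$ are linearly independent. Hence the forms $L_1(y)-L_2(y)$ and $L_1(y)-L_3(y)$ are independent for all but finitely many $y$. For these $y$, their common kernels form a smooth one-parameter family of subspaces of codimension two, whose union is null.

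At each exceptional $y\notin\{x_1,\dots,x_n\}$, it suffices to show that the three forms $L_i(y)$ are not all equal. Suppose they are. Then $u_{a_i}-u_{a_j}$ is a combination of $s_{e_i}$ and $s_{e_j}$ with nonzero coefficients. So the symmetric difference of $e_i$ and $e_j$ is $\{a_i,a_j\}$. The pairs therefore meet pairwise. Since they do not form a triangle, $e_i=\{c,a_i\}$ for a common index $c$. But then $u_{a_1}$ has coefficient $(y-x_c)/(x_{a_1}-x_c)\ne0$ in $L_1(y)$ and does not appear in $L_2(y)$, a contradiction.

*Case 2: the three pairs form a triangle.* It is nondegenerate for almost every $u$. Let $B_i$ be the barycentric coordinate that vanishes on the side $e_i$. The three lines are $\{B_i=B_i(Q_{a_i})\}$, and they meet exactly when $\sum_iB_i(Q_{a_i})=1$.

If all the $a_i$ coincide, the common point is $Q_{a_1}$. If all are vertices of the triangle, a common point has coordinates in $\{0,1\}$ and so is a vertex. Otherwise some index $a$ outside the triangle occurs once or twice. Since no side is vertical, the sum is then a nonconstant affine function of $u_a$, and it equals $1$ only on a null set. ∎

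## 10 Appendix D

**Proof of Theorem 6.1.** By a change of origin and unit, take $J=[0,1]$. A Lipschitz function is a linear function plus a nondecreasing one. So, up to a constant, a continuous $f$ is within $\epsilon$ of some
$$\tilde f(x)=\gamma x+qk\,\#\{i:\tau_i<x\},$$
with $q\in(0,1)$ and finitely many $\tau_i\in[0,1]$.

Use $D(p)=1/p$, so that expected revenue is constant. Let expected demand be $3+u_t$, with $u_1=0$ and $u_t\in[0,1]$ afterwards. The markdown constraint is $u_t\ge u_{t-1}$. The additive noise is $E\xi_t-\xi_t$, where $\xi_t\in\{0,2\}$, and $\xi_t=0$ unless stated otherwise. After translating inventory levels period by period, the dynamics are $x_{t+1}=y_t-u_t+\xi_t$.

For the moment, allow a period to forbid orders and to require that $x_{t+1}$ lie in a compact interval $I_t$. All unit costs are zero. The only holding cost is $\gamma x_2$, in period 1. Periods 1 and 2 forbid orders, with $I_1=[0,1]$ and $I_2=\{0\}$. This forces $u_2=x_1$. For each $i$ there follow three periods, starting from level $0$:

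1. Orders are forbidden, $I_t=[-1,2]$, and $\xi_t$ equals $0$ with probability $q$ and $2$ otherwise.
2. Orders are allowed and $I_t=[-2\tau_i,2]$.
3. Orders are allowed and $I_t=\{3\}$. This level becomes the new origin.

The third period always needs an order. The second needs one exactly when the noise was $0$ and the values of $u_t$ in the first two periods sum to more than $2\tau_i$. Since $u_t\ge x_1$ for $t\geq2$, it is optimal to keep $u_t=x_1$. The optimal cost is $\tilde f(x_1)$ plus a constant, which we subtract.

Now replace each prohibition by the unit cost $L$, and each requirement by the holding cost $L\operatorname{dist}(x,I_t)^2$. After a constant is added to $h_1$, Assumptions 1–3 hold. The optimal cost is at most $\tilde f\le f+\epsilon$.

For large $L$ it is also at least $f-2\epsilon$ on $J$. Otherwise, take offending initial levels and policies as $L\to\infty$. A policy consists of finitely many decisions, and these stay bounded. A subsequence converges to a policy that obeys all prohibitions and requirements. Since $\delta$ is lower semicontinuous, its cost is at most $f-2\epsilon$ at the limiting initial level. This contradicts $\tilde f\ge f-\epsilon$, and proves the first assertion.

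For the second assertion, allow orders in period 1 at zero unit cost. The same argument shows that, up to a common constant, $V_1$ is within $2\epsilon$ of $M_Jf$ and the cost $W_1$ after ordering is within $2\epsilon$ of $f$.

Let $f$ be piecewise linear with $f(i/n)=i$ for $0\le i\le n$, and with value $n+k+1$ at the midpoints $(2i-1)/(2n)$. At the $i$-th midpoint, $M_Jf=k+i\le f-1$. Take $\epsilon<1/4$. Ordering is then strictly optimal at all $n$ midpoints, and $V_1$ takes $n$ different values there. An order up to $S$ gives the value $k+W_1(S)$, so the $n$ order-up-to levels are different. ∎
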